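\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\done}{\hfill$\square$}

\title{\LARGE \bf An elementary convergence proof for adaptive sliding mode control with an unknown uncertainty bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Liao, Pan, Borrelli and Hedrick on adaptive sliding mode control. The theorem concerns a bounded matched uncertainty, a nonnegative adaptive gain and solutions defined for all positive times. It states that a sliding variable outside the boundary layer either reaches the edge of the layer or converges to it. The proof uses only the monotonicity of the gain and a bound on how fast the sliding variable can grow. It needs no Lyapunov function, invariance principle or other cited result, and it also classifies the motion inside the layer. Examples show that the theorem cannot be strengthened to unconditional convergence or to finite-time reaching. Two supporting estimates of the original paper, a settling time and an overshoot bound, are false as printed, and corrected versions are proved.
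\end{abstract}

\section{INTRODUCTION}
A sliding mode controller rejects a matched uncertainty when its switching gain dominates that uncertainty \cite{utkin2009}. A gain chosen too generously causes chattering, so it is natural to tune the gain on line.

Several tuning laws are available. Utkin and Poznyak \cite{utkin2013} adjust the gain from a filtered equivalent control, but they need a known bound on the uncertainty. Plestan et al.\ \cite{plestan2010} avoid this requirement by raising the gain outside a layer around the sliding surface and lowering it inside. Their adaptation rate, however, jumps at the edge of the layer. Liao, Pan, Borrelli and Hedrick \cite{liao2018} use a bounded rate that passes continuously through zero there. Their main result, Theorem III.1, is that the sliding variable approaches the edge whenever it is outside the layer. They prove it with a Lyapunov function and Barkana's invariance principle for nonautonomous systems \cite{barkana2014}.

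Our aim is to prove this theorem, under the same assumptions, from two elementary observations. First, a gain that keeps growing must stay below the uncertainty bound, or it would push the sliding variable into the layer. Second, every large value of the sliding variable costs a fixed increment of gain. Both kinds of argument are familiar. The first appears in \cite{plestan2010} and in high-gain adaptive control \cite{ilchmann1994}. The second underlies Barb\u{a}lat's lemma \cite{barbalat1959,farkas2014} and its one-sided version \cite{karafyllis2020}. The contribution here is to show that together they replace the whole Lyapunov analysis of the theorem.

Section II fixes the closed loop and the meaning of the theorem. Section III contains the proof, followed by corrected forms of Theorems III.2 and III.3 of \cite{liao2018}. Section IV gives examples that rule out the stronger statements, and Section V compares the proofs.

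\section{PRELIMINARIES}
\subsection{Problem Statement}
As in \cite{liao2018}, the scalar sliding variable of the plant obeys
\begin{align}
\dot s=h(\mathbf x,t)+g(\mathbf x,t)u+\Delta f(\mathbf x,t),\qquad |\Delta f|\le\mu, \nonumber
\end{align}
where $h$ and $g\ne0$ are known and $\mu>0$ is unknown. No continuity of $\Delta f$ is assumed. Fix $k,\rho,\phi>0$ and put
\begin{align}
\Psi(s)=1-\frac{2\phi^2}{(|s|+\phi)^2},\qquad \eta=(\sqrt2-1)\phi. \nonumber
\end{align}
The function $\Psi$ is even. On $[0,\infty)$ it is increasing and concave, with $\Psi(0)=-1$, $\Psi(\eta)=0$ and $\Psi<1$. We write $\mathcal S=\{|s|\ge\eta\}$ for the outer domain and $\mathcal S'=\{|s|<\eta\}$ for the layer.

The controller $u=-[h+ks+\hat\mu\sgn(s)]/g$ and its update law give the closed loop
\begin{align}
\dot s&=\Delta f-ks-\hat\mu\sgn(s), \label{eq:s}\\
\rho\dot{\hat\mu}&=\begin{cases}
0&\text{if }\hat\mu=0\text{ and }|s|<\eta,\\
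\Psi(s)&\text{otherwise},
\end{cases}\label{eq:gain}
\end{align}
with $\hat\mu(0)=\hat\mu_0>0$. A \emph{trajectory} is a locally absolutely continuous pair $(s,\hat\mu)$ on $[0,\infty)$, with $\hat\mu\ge0$, that satisfies (\ref{eq:s}) and (\ref{eq:gain}) almost everywhere. To allow sliding, $\sgn(0)$ may take any value in $[-1,1]$. As in \cite{liao2018}, solutions of the plant are taken to exist for all $t\ge0$. Relations between derivatives are understood almost everywhere.

In \cite{liao2018} the rate is written as $\Psi(s)/\rho$ for $\hat\mu\ge0$ and as $0$ for $\hat\mu<0$, in order to keep the gain nonnegative. Equation (\ref{eq:gain}) spells out what happens at $\hat\mu=0$, and it loses no solution of the printed rule. Such a solution is constant on any interval where it is negative, so it never becomes negative. Its derivative also vanishes almost everywhere on $\{\hat\mu=0\}$, so it satisfies (\ref{eq:gain}).

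\subsection{The Original Theorem Revisited}
Theorem III.1 of \cite{liao2018} says that $s$ approaches the boundary of $\mathcal S$. The end of its proof and the opening of Section III.C there specify the meaning: the assertion applies while $s\in\mathcal S$, and nothing is asserted in $\mathcal S'$. Thus a trajectory in $\mathcal S$ must either arrive at $|s|=\eta$ or tend to it. This is Theorem III.1(i) below. The unconditional reading, that $|s(t)|\to\eta$ for every trajectory, is false by Examples 1 and 3.

\section{DIRECT ANALYSIS OF THE ADAPTATION LAW}
\subsection{Motivation and Proof Idea}
Multiplying (\ref{eq:s}) by $\sgn(s)$ gives
\begin{align}
\tfrac{d}{dt}|s|\le\mu-\hat\mu-k|s|\qquad\text{where }s\ne0. \label{eq:basic}
\end{align}
At a zero of $s$, the function $|s|$ has a minimum, so its derivative vanishes if it exists. Hence
\begin{align}
\tfrac{d}{dt}|s|\le\mu \label{eq:speed}
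\end{align}
along every trajectory. Inequality (\ref{eq:basic}) will limit the total growth of the gain. Inequality (\ref{eq:speed}) shows that a large value of $|s|$ takes time to build up, and during that time the gain grows.

\subsection{Approach to the Boundary}
\textbf{Theorem III.1:} Let $(s,\hat\mu)$ be a trajectory and $t_0\ge0$.
\begin{itemize}
\item[(i)] If $s(t_0)\in\mathcal S$, then either $|s(t)|=\eta$ for some $t\ge t_0$, or $|s(t)|\to\eta$ while $\hat\mu$ increases to a limit at most $\mu$.
\item[(ii)] If $s(t_0)\in\mathcal S'$, then $|s(t)|=\eta$ for some $t>t_0$, or $|s(t)|\to\eta$, or $s$ stays in $\mathcal S'$ and $\hat\mu=0$ from some time on.
\end{itemize}

\noindent\textit{Proof of (i):} Suppose that the boundary is never reached. Then $|s|>\eta$ on $[t_0,\infty)$, so $\hat\mu$ is increasing there. If $\hat\mu$ ever reached $\mu$, then (\ref{eq:basic}) would give $\frac{d}{dt}|s|\le-k\eta$ forever after, which is impossible because $|s|\ge0$. So $\hat\mu$ converges to a limit at most $\mu$.

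Fix $\epsilon>0$ and put $r=\epsilon/\mu$. If $|s(t)|\ge\eta+2\epsilon$ at a time $t\ge t_0+r$, then $|s|\ge\eta+\epsilon$ on $[t-r,t]$ by (\ref{eq:speed}). Therefore
\begin{align}
\hat\mu(t)-\hat\mu(t-r)\ge\frac r\rho\,\Psi(\eta+\epsilon)>0. \nonumber
\end{align}
The left side tends to zero as $t\to\infty$, so this cannot happen for large $t$. Hence $\eta<|s(t)|<\eta+2\epsilon$ for all large $t$. \done

\smallskip
This completes the proof of the main theorem of \cite{liao2018}. Part (ii) is an addition, obtained by looking forward in time instead of backward.

\smallskip
\noindent\textit{Proof of (ii):} Suppose that $|s|<\eta$ on $[t_0,\infty)$. Then $\hat\mu$ is nonincreasing and nonnegative, so it converges, and if it reaches zero it stays there. Assume that it remains positive. Fix $0<\epsilon<\eta/2$ and put $r=\epsilon/\mu$. If $|s(t)|\le\eta-2\epsilon$ at a time $t\ge t_0$, then $|s|\le\eta-\epsilon$ on $[t,t+r]$ by (\ref{eq:speed}). The gain then falls by at least $r|\Psi(\eta-\epsilon)|/\rho$ on that interval, which again cannot happen for large $t$. \done

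\smallskip
\textit{\textbf{Remark:}} It follows that every trajectory meets the boundary at arbitrarily large times, or converges to it, or ends inside the layer with zero switching gain. Examples 1--3 show that none of these alternatives can be dropped.

\subsection{Boundedness and Overshoot}
The next two results are independent of Theorem III.1. They correct the theorems with the same numbers in \cite{liao2018}. The first keeps the function and the ultimate bound used there, but changes the settling time.

\smallskip
\textbf{Theorem III.2:} Along a trajectory let $V=|s|+\hat\mu/k$, and put
\begin{align}
\sigma=\mu+\frac1{k\rho},\qquad q(v)=\min\Big\{kv-\sigma,\ \frac1{k\rho}\Big\}. \nonumber
\end{align}
Then $V(t)\le\max\{V(0),\sigma/k\}$ for all $t\ge0$. If $\sigma/k<b<V(0)$, then
\begin{align}
V(t)\le b\qquad\text{for all } t\ge T=\int_b^{V(0)}\frac{dv}{q(v)}. \nonumber
\end{align}

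\noindent\textit{Proof:} Consider times at which $V>\sigma/k$. Where $s\ne0$, inequality (\ref{eq:basic}) and $\dot{\hat\mu}\le1/\rho$ give $\dot V\le\sigma-kV$. Where $s=0$, we have $\hat\mu=kV>0$ and $\Psi(s)=-1$, so $\dot V=-1/(k\rho)$. In both cases $\dot V\le-q(V)<0$. Thus $V$ cannot cross upward any level at or above $\sigma/k$. Moreover, if $V>b$ on $[0,t]$, integration gives $t\le\int_{V(t)}^{V(0)}dv/q(v)<T$. So $V$ reaches $b$ by time $T$ and never exceeds it afterwards. \done

\smallskip
\textit{\textbf{Remark:}} If $kV(0)-\sigma\le1/(k\rho)$, then
\begin{align}
T=\frac1k\ln\frac{V(0)-\sigma/k}{b-\sigma/k}. \label{eq:oldT}
\end{align}
In \cite{liao2018} this time is claimed for every $V(0)>\sigma/k$. The differential inequality used there can fail during sliding on $s=0$, and Example 4 shows that the conclusion fails as well.

\smallskip
\textbf{Theorem III.3:} Let $m>0$ satisfy
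\begin{align}
\mu\sqrt m\le\frac1\rho\,\Psi\Big(\eta+\frac\mu{\sqrt m}\Big), \label{eq:m}
\end{align}
as every sufficiently small $m$ does. If a trajectory has $|s(t_0)|\le\eta$, then $|s(t)|<\eta+\mu/\sqrt m$ for all $t\ge t_0$.

\smallskip
\noindent\textit{Proof:} Let $t>t_0$ with $|s(t)|>\eta$, and let $t_1$ be the last time before $t$ at which $|s|=\eta$. On $(t_1,t]$ we have $\Psi(s)=\rho\dot{\hat\mu}>0$ and $\frac{d}{dt}|s|<\mu-\hat\mu$. Multiplying these and integrating gives
\begin{align}
\int_\eta^{|s(t)|}\Psi(v)\,dv<\rho\int_{\hat\mu(t_1)}^{\hat\mu(t)}(\mu-v)\,dv\le\frac{\rho\mu^2}{2}, \nonumber
\end{align}
where the last step uses $0\le\hat\mu(t_1)\le\hat\mu(t)$. Put $y=\mu/\sqrt m$. Concavity of $\Psi$ and (\ref{eq:m}) give
\begin{align}
\int_\eta^{\eta+y}\Psi(v)\,dv\ge\frac y2\,\Psi(\eta+y)\ge\frac{\rho\mu^2}2. \nonumber
\end{align}
Hence $|s(t)|<\eta+y$. \done

\smallskip
\textit{\textbf{Remark:}} The integration above is the Lyapunov computation of \cite{liao2018}, applied to a single excursion. Under (\ref{eq:m}) and $m<\sqrt2/(\rho\phi)$, that paper claims the smaller bound
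\begin{align}
\delta=\sqrt{4\eta^2+\mu^2/m}-\eta. \label{eq:delta}
\end{align}
Its comparison system (18) oscillates about $+\eta$, but the solution given in its equation (19) is centered at $-\eta$. Example 5 shows that the bound (\ref{eq:delta}) is false. The bound proved here is the weaker one at the end of that equation.

\section{EXAMPLES}
All examples use the plant $\dot x=u+\Delta f(t)$ with $s=x$. In Examples 2, 3 and 5 we prescribe a positive function $s(t)$ and define
\begin{align}
\hat\mu(t)=\hat\mu_0+\frac1\rho\int_0^t\Psi(s(\tau))\,d\tau,\quad \Delta f=\dot s+ks+\hat\mu. \label{eq:recipe}
\end{align}
This is a trajectory whenever $\hat\mu$ stays positive and $\Delta f$ is bounded.

\subsection{The Alternatives in Theorem III.1}
\textit{Example 1 (the gain vanishes).} Let $\Delta f=0$. Then $\frac{d}{dt}|s|\le-k|s|$, so $s\to0$ from every initial state. Since $\Psi(s)\to-1$, the gain reaches zero in finite time and stays there. In particular, $|s|$ does not tend to $\eta$.

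\textit{Example 2 (the boundary is never reached).} Let $s(t)=\eta+e^{-t}$. Concavity and $\Psi'(\eta)=\sqrt2/\phi$ give $0<\Psi(s(t))\le\sqrt2e^{-t}/\phi$. So $\hat\mu$ is positive and bounded, and $\Delta f$ is smooth and bounded. The trajectory converges to the boundary without touching it. This refutes the finite-time reaching asserted in the remark after Theorem III.2 of \cite{liao2018}.

\textit{Example 3 (repeated crossings).} Let
\begin{align}
s(t)=\phi\Big(\frac{2}{\sqrt{2-\sin t}}-1\Big)>0. \nonumber
\end{align}
Then $\Psi(s(t))=\frac12\sin t$ and $\hat\mu=\hat\mu_0+(1-\cos t)/(2\rho)>0$, so $\Delta f$ is smooth and periodic. The trajectory crosses the boundary twice in each period, and $\limsup|s(t)|=\phi>\eta$.

\subsection{The Printed Estimates}
\textit{Example 4 (settling time).} Take $k=\rho=\mu=1$, $s(0)=1$, $\hat\mu_0=10$ and $b=3$. Then $\sigma=2$ and $V(0)=11$, so (\ref{eq:oldT}) equals $\ln9<3$. But $\dot{\hat\mu}\ge-1$, so every trajectory has $V(3)\ge\hat\mu(3)\ge7>b$.

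\textit{Example 5 (overshoot).} Take $\phi=\rho=m=1$, $\mu=0.1$, $k=0.01$ and $\hat\mu_0=0.02$. Both conditions on $m$ hold, since $1<\sqrt2$ and $\Psi(\eta+0.1)>1-2/1.5^2>0.1$. Also $\delta\le\eta+0.01/(4\eta)<\eta+0.007$. On $[0,0.6]$ apply (\ref{eq:recipe}) to
\begin{align}
s(t)=\eta-0.005+0.05\,|t-0.3|, \nonumber
\end{align}
and afterwards set $\Delta f=0$. On this interval $|s-\eta|\le0.01$ and $0.4<s<0.5$. Since $0<\Psi'<2$ on $[0.4,0.5]$, we get $|\Psi(s)|\le0.02$, and hence $0.008\le\hat\mu\le0.032$. Therefore $|\Delta f|\le0.05+0.005+0.032<\mu$. The trajectory starts in $\mathcal S$ and lies in $\mathcal S'$ at $t=0.3$, yet $s(0.6)=\eta+0.01>\delta$.

\section{COMPARISON}
The only earlier proof of Theorem III.1(i) known to us is the one in \cite{liao2018}. It introduces the auxiliary variable $s_\Delta=s-2s\phi/(|s|+\phi)$ and differentiates the function $\sgn(s)s_\Delta+\frac\rho2(\mu-\hat\mu)^2$. After cancelling the terms in $\mu-\hat\mu$, it passes from a semidefinite derivative to convergence by citing the invariance principle of \cite{barkana2014}. The proof in Section III.B removes all of these steps. Its only limit theorem is that a bounded monotone function converges. It does not even use the formula for $\Psi$, only that $\Psi$ is positive and increasing beyond $\eta$.

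Barb\u{a}lat's lemma is set aside in \cite{liao2018} because $\Delta f$ need not be uniformly continuous. What matters, however, is the regularity of $s$, and the one-sided bound (\ref{eq:speed}) is enough. The closest general statement is Lemma 3 of Karafyllis and Chaillet \cite{karafyllis2020}, whose proof uses the same backward time window. Farkas and Wegner \cite{farkas2014} give a direct window proof of the classical lemma. For the present system the window argument takes only a few lines, so it is written out in full and neither result is invoked.

\section{CONCLUSIONS}
For a bounded matched uncertainty, the main theorem of \cite{liao2018} follows from two facts. The gain converges on any trajectory that stays outside the layer, and a convergent gain rules out large excursions at late times. The same reasoning inside the layer gives three alternatives for the long-time motion, each of which occurs. The ultimate bound of \cite{liao2018} holds with a corrected settling time, and the overshoot estimate holds with $\eta+\mu/\sqrt m$ in place of the printed constant.

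\end{document}
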